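# EXACTLY WHEN ReLU NETWORKS LEARN TWO CANONICAL NEURONS

Claude

*Autonomous unpublished manuscript*

On orthogonally separable data, a two-layer ReLU network trained by gradient flow collapses to one neuron per class. We determine how far this phenomenon extends. Call a dataset *residually separable* if each example, after non-negative regression on any examples of the other class, stays positively correlated with all of its own class. Among families of linearly separable datasets closed under deleting and rescaling examples, this is, up to a null set, the largest on which fitting the data forces the collapse. It is also the largest on which fitting the data forces a globally maximal margin. On every such dataset, a wide enough network converges with high probability to the solution of an explicit convex programme. Recognising these datasets is coNP-complete.

The proof decomposes every stationary direction of a neuron into regression residuals. It needs neither small initialisation nor frozen activation patterns.

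## 1 INTRODUCTION

There are few settings in which one can say exactly what a nonlinear network of finite width learns. One of the cleanest is due to Phuong & Lampert (2021). They call a dataset *orthogonally separable* if inner products are positive within each class and non-positive between the classes. On such data, a two-layer ReLU network started near zero converges to copies of just two 'canonical neurons'. This limit was later shown to have globally maximal margin (Lyu et al., 2021; Wang & Pilanci, 2022).

The hypothesis is demanding. A single acute angle between the classes destroys it, and so can appending a bias coordinate. Yet it cannot be weakened to linear separability, under which the limit need not even be a local margin maximiser (Vardi et al., 2022).

We therefore ask for the converse: *which property of the data does the two-neuron bias actually require?* Orthogonal separability survives the deletion and positive rescaling of examples, so we look for the weakest condition with the same invariance. Specifically, we

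- introduce residual separability, and prove that for almost all linearly separable datasets it is necessary and sufficient for the two-neuron bias to hold on every rescaled subset,
- show that the same condition characterises global margin maximisation and the uniqueness of extremal directions,
- prove convergence from random balanced initialisation of any scale on all residually separable datasets, and identify the two neurons,
- show that deciding the condition is coNP-complete, and that no test on boundedly many examples at a time captures it.

The main geometric step expresses a neuron's stationary directions as non-negative combinations of residuals. The main analytic step shows that the flow cannot fit only part of a class. For this we extend the margin monotonicity of Lyu & Li (2020) to flows that leave some examples unfitted.

## 2 SETTING AND ASSUMPTIONS

The data are $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d\setminus\{\mathbf 0\}$ with labels $y_i\in\{\pm1\}$ and classes $I_\pm=\{i: y_i=\pm1\}$. They are *linearly separable* if some $\mathbf s$ satisfies $y_i\mathbf s^\top\mathbf x_i\ge1$ for all $i$. We write $\rho(u)=\max\{0,u\}$.

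**Residually separable data.** For $S\subseteq[n]$, the *residual* of $\mathbf x$ on $S$ is what non-negative least squares leaves unexplained,
$$\mathbf r(\mathbf x,S)\triangleq\mathbf x-\operatorname{proj}_{\operatorname{cone}\{\mathbf x_k:\,k\in S\}}\mathbf x,\qquad \mathbf r(\mathbf x,\emptyset)=\mathbf x .$$
Equivalently, it is the vector nearest to $\mathbf x$ that, used as a neuron, is silent on $S$. A dataset is *residually separable* if
$$\mathbf r(\mathbf x_i,S)^\top\mathbf x_j>0\qquad\text{whenever } y_i=y_j \text{ and } S\subseteq\{k:y_k\ne y_i\}.\tag{1}$$
The case $i=j$ is included. On orthogonally separable data every such residual equals $\mathbf x_i$, so (1) holds.

**Subsamples.** A *subsample* is obtained by keeping a non-empty subset of the examples and multiplying each kept input by its own positive constant. Subsamples inherit (1).

**Two-layer ReLU networks.** A network of width $p$ has parameters $\boldsymbol\theta=(a_j,\mathbf w_j)_{j\le p}$ and computes $f_{\boldsymbol\theta}(\mathbf x)=\sum_j a_j\rho(\mathbf w_j^\top\mathbf x)$. A neuron with $a_j\mathbf w_j\neq\mathbf 0$ is *positive* or *negative* according to the sign of $a_j$. The network is *collapsed* if its positive neurons share one direction and its negative neurons share one direction.

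**Cross-entropy loss and gradient flow.** Put $q_i=y_if_{\boldsymbol\theta}(\mathbf x_i)$, $\ell(q)=\log(1+e^{-q})$ and $L=\sum_i\ell(q_i)$. A *flow* is any locally absolutely continuous curve with $\dot{\boldsymbol\theta}\in-\partial L(\boldsymbol\theta)$ for almost all $t\geq 0$, where $\partial$ is the Clarke subdifferential. A flow *fits* the data if $L\to0$.

**Balanced initialisation.** An initialisation is *balanced* if $|a_j|=\|\mathbf w_j\|>0$ for all $j$. In a *random* balanced initialisation, the directions of the $\mathbf w_j$ and the signs of the $a_j$ are independent and uniform. The norms are arbitrary.

**Max-margin networks and extremal directions.** A *max-margin network* is a positive multiple of a global solution of
$$\min\ \tfrac12\|\boldsymbol\theta\|^2\quad\text{subject to}\quad y_if_{\boldsymbol\theta}(\mathbf x_i)\ge1,\ \ i\in[n].\tag{2}$$
Early in training from small initialisation, neurons are attracted to the local extrema of $G(\mathbf w)=\frac12\sum_iy_i\rho(\mathbf w^\top\mathbf x_i)$ on the unit sphere (Maennel et al., 2018).

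## 3 MAIN RESULT

**Theorem 1.** *Fix a width $p\ge3$. For almost all linearly separable datasets, the following are equivalent.*

- *(a) The dataset is residually separable.*
- *(b) On every subsample, $G$ has at most one local maximiser with $G>0$ and at most one local minimiser with $G<0$.*
- *(c) On every subsample, every max-margin network is collapsed.*
- *(d) On every subsample, every flow that fits the data converges in direction to a collapsed network.*
- *(e) On every subsample, every flow that fits the data converges in direction to a max-margin network.*

*More precisely, (a) always implies (b)–(e). Conversely, if the data are linearly separable and some inner product in (1) is negative, then a single subsample of at most $d+1$ examples violates all of (b)–(e). On it, no collapsed network is max-margin, and each of (d), (e) fails on a non-empty relatively open set of balanced initialisations.*

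Parts (d) and (e) concern flows that fit the data. The next theorem shows that residual separability also makes fitting happen. Define the *canonical neurons* $(\mathbf u_\star,\mathbf v_\star)$ by the convex programme
$$\min_{\mathbf u,\mathbf v}\ \|\mathbf u\|+\|\mathbf v\|\quad\text{subject to}\quad
\begin{aligned}\mathbf u^\top\mathbf x_i-\rho(\mathbf v^\top\mathbf x_i)&\ge1,&& i\in I_+,\\ \mathbf v^\top\mathbf x_k-\rho(\mathbf u^\top\mathbf x_k)&\ge1,&& k\in I_-.\end{aligned}\tag{3}$$

**Theorem 2.** *Let the dataset be residually separable, with both classes non-empty. Then (3) has a unique solution, and there is a constant $c\ge2^{-n-1}$, depending only on the data, with the following property. With probability at least $1-2(1-c)^p$ over a random balanced initialisation, every flow fits the data and converges in direction to a max-margin network. The positive neurons of the limit point along $\mathbf u_\star$, its negative neurons point along $\mathbf v_\star$, and*
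$$\frac{f_{\boldsymbol\theta(t)}(\mathbf x)}{\|\boldsymbol\theta(t)\|^2}\to\frac{\rho(\mathbf u_\star^\top\mathbf x)-\rho(\mathbf v_\star^\top\mathbf x)}{2(\|\mathbf u_\star\|+\|\mathbf v_\star\|)},\qquad\text{as }t\to\infty.\tag{4}$$

In general the two neurons are coupled, because each must make up for the other's activity on its own class. On orthogonally separable data they decouple into the two max-margin vectors of Phuong & Lampert (see Section 5.1).

Condition (1) ranges over exponentially many sets. Our last result says that there is no simple substitute.

**Theorem 3.** *Deciding whether a rational dataset is residually separable is coNP-complete, even for linearly independent inputs with only two positive examples. Moreover, for every $K$ there is a linearly separable dataset that violates (b)–(e), although each of its subsets of at most $K$ examples is residually separable.*

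### 3.1 DISCUSSION OF ASSUMPTIONS

Linear separability is unavoidable in a study of collapse: if $\rho(\mathbf u^\top\mathbf x)-\rho(\mathbf v^\top\mathbf x)$ classifies the data correctly, so does $\mathbf u-\mathbf v$. The words 'almost all' exclude only exact ties in (1). Balancedness is needed only to prove fitting, so the implications from (a) to (d) and (e) hold for every initialisation.

The quantifier over subsamples is essential to the converse. An individual dataset may violate (1) and still produce two neurons. We also do not show that the open sets in Theorem 1 lie near the origin or have large probability. However, convergence to a network that is both collapsed and max-margin is impossible on the offending subsample, whatever the initialisation.

The bound $c\geq 2^{-n-1}$ covers the whole family, and we do not claim that it is tight. For orthogonally separable data our argument gives $c\ge1/4$.

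## 4 PROOF SKETCH

We state the lemmas here and derive Theorems 1 and 2 from them. Lemmas 2–7 are proved in Appendix B, and Theorem 3 in Appendix C.

### 4.1 THE LATE PHASE OF TRAINING

Let $\partial\rho(u)$ be $\{0\}$, $[0,1]$ or $\{1\}$ for $u<0$, $u=0$ or $u>0$ respectively. A KKT point of (2) is feasible and admits multipliers $\lambda_i\ge0$ with $\lambda_i(q_i-1)=0$, and numbers $\sigma_{ij}\in\partial\rho(\mathbf w_j^\top\mathbf x_i)$, such that
$$\mathbf w_j=a_j\sum_i\lambda_iy_i\sigma_{ij}\mathbf x_i,\qquad a_j=\sum_i\lambda_iy_i\rho(\mathbf w_j^\top\mathbf x_i).\tag{5}$$
The next lemma combines results of Lyu & Li (2020) with Theorem 3.1 of Ji & Telgarsky (2020).

**Lemma 1.** *If a flow satisfies $L(t_0)<\log2$, then $L\to0$ and $\boldsymbol\theta/\|\boldsymbol\theta\|$ converges to a positive multiple of a KKT point of (2). The smoothed margin $\ell^{-1}(L)/\|\boldsymbol\theta\|^2$, which is at most $\min_iq_i/\|\boldsymbol\theta\|^2$, is non-decreasing for $t\ge t_0$.*

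### 4.2 RESIDUAL SEPARABILITY: ONE DIRECTION PER CLASS

We state results for the positive class. Each has a mirror image obtained by flipping the labels.

A stationary positive neuron is pulled by positive examples, and pushed only by negative examples on which its pre-activation is non-negative. All such vectors are built from residuals.

**Lemma 2.** *For any dataset, let $\mathbf g=\sum_ic_iy_i\mathbf x_i$ with all $c_i\ge0$. Suppose that $\mathbf g^\top\mathbf x_k\ge0$ for each $k\in I_-$ with $c_k>0$. Then $\mathbf g$ is a non-negative combination of residuals $\mathbf r(\mathbf x_i,S)$ with $i\in I_+$ and $S\subseteq I_-$. In particular, under (1), either $\mathbf g=\mathbf 0$ or $\mathbf g^\top\mathbf x_j>0$ for all $j\in I_+$.*

For $\boldsymbol\lambda\ge\mathbf 0$, let $G_{\boldsymbol\lambda}(\mathbf w)=\sum_i\lambda_iy_i\rho(\mathbf w^\top\mathbf x_i)$. A unit vector $\mathbf e$ is *critical with value $m$* if $m\mathbf e=\sum_i\lambda_iy_i\sigma_i\mathbf x_i$ for some $\sigma_i\in\partial\rho(\mathbf e^\top\mathbf x_i)$. Then $m=G_{\boldsymbol\lambda}(\mathbf e)$. By the nonsmooth Lagrange multiplier rule, all local extrema of $G_{\boldsymbol\lambda}$ on the sphere are critical.

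**Lemma 3.** *Under (1), a critical vector with positive value is the unique global maximiser of $G_{\boldsymbol\lambda}$ on the sphere.*

**Lemma 4.** *Under (1), programme (3) has a unique solution. For $p\ge2$, every KKT point of (2) is a global solution. Every global solution is collapsed, computes $\rho(\mathbf u_\star^\top\mathbf x)-\rho(\mathbf v_\star^\top\mathbf x)$ with its positive and negative neurons along $\mathbf u_\star$ and $\mathbf v_\star$, and has $\frac12\|\boldsymbol\theta\|^2=\|\mathbf u_\star\|+\|\mathbf v_\star\|$.*

### 4.3 FITTING THE DATA

On orthogonally separable data, a neuron never loses an example of its own class. Once the classes are positively correlated, pushes from the other class can switch it off. We first find neurons that are protected from this.

Call a neuron with $a_j>0$ *persistent* if

- $\mathbf w_j^\top\mathbf x_i>0$ for some $i\in I_+$, and
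- for each $k\in I_-$, we have $\mathbf w_j^\top\mathbf z_k>0$ for some vector $\mathbf z_k$ satisfying
$$\mathbf z_k+\mathbf x_k\in\operatorname{cone}\{\mathbf x_i:i\in I_+\},\qquad y_i\mathbf z_k^\top\mathbf x_i\ge0\ \text{ for all }i\in[n].\tag{6}$$

**Lemma 5.** *Assume (1) and that both classes are non-empty. A random neuron is positive and persistent with probability at least $2^{-n-1}$. If such a neuron is present in a balanced initialisation, then along every flow $\inf_t\max_{i\in I_+}a_j\mathbf w_j^\top\mathbf x_i>0$.*

This keeps some positive example active at all times. The next lemma passes from one example to the entire class.

**Lemma 6.** *Assume (1), and consider a flow from a balanced initialisation. If $q_i\to\infty$ for one $i\in I_+$, then $q_i\to\infty$ for all $i\in I_+$.*

The idea is as follows. If a positive example were left out, Lemma 2 would prevent the large positive neurons from becoming stationary in direction. They would keep turning, and this would drive the normalised margin on the fitted examples to infinity.

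### 4.4 A VIOLATED INEQUALITY FORCES AN EXTRA NEURON

**Lemma 7.** *Let the data be linearly separable, with some inner product in (1) negative. Possibly after flipping all labels, there are a subsample of at most $d+1$ examples and a number $B$ such that, on this subsample:*

- *(i) every feasible point of (2) whose positive neurons share one direction has $\frac12\|\boldsymbol\theta\|^2\ge B$;*
- *(ii) some balanced feasible point of width three has $\frac12\|\boldsymbol\theta\|^2<B$;*
- *(iii) $G$ has at least two local maximisers with $G>0$.*

### 4.5 PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Assume (a), which passes to subsamples. Lemma 3 gives (b), Lemma 4 gives (c), and Lemmas 1 and 4 give (d) and (e).

On linearly separable data, every residual in (1) is non-zero. For $i=j$, the inner product in (1) is $\|\mathbf r(\mathbf x_i,S)\|^2>0$. For $i\ne j$, the residual does not depend on $\mathbf x_j$, so by Fubini's theorem ties occur only on a null set. It remains to treat data with a negative inner product in (1).

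Take the subsample from Lemma 7. Part (iii) violates (b). By (i) and (ii), no collapsed network is max-margin. Since (2) is feasible, it has a solution, so (c) fails.

For (d), take the network from (ii), pad it to width $p$ with tiny balanced neurons, and multiply it by a large constant. As the constant grows, the smoothed margin tends to $\min_iq_i/\|\boldsymbol\theta\|^2$, which exceeds $1/(2B)$. So the balanced initialisations with smoothed margin above $1/(2B)$ form a non-empty relatively open set, and on this set $L<\log2$. By Lemma 1, flows from it fit the data, and their limit, scaled to margin one, has $\frac12\|\boldsymbol\theta\|^2<B$. By (i), the limit is not collapsed.

For (e), consider the balanced initialisations with $L<\log2$, $a_1>0$ and $a_j<0$ for $j\ge2$. They form a relatively open set. It is non-empty: let two neurons compute a large multiple of $\rho(\mathbf s^\top\mathbf x)-\rho(-\mathbf s^\top\mathbf x)=\mathbf s^\top\mathbf x$ for a separator $\mathbf s$, and make the others tiny. Flows from this set fit the data and preserve signs (Lemma A.2). Their limits have only one positive neuron, so by (i) and (ii) they are not max-margin. $\square$

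*Proof of Theorem 2.* Let $c$ be the smaller, over the two signs, of the probability that a random neuron has that sign and is persistent. By Lemma 5, $c\ge2^{-n-1}$. With probability at least $1-2(1-c)^p$, there is a persistent neuron of each sign.

By Lemma A.3, each example satisfies either $q_i\to\infty$ or $\sum_j|a_j|\rho(\mathbf w_j^\top\mathbf x_i)\to0$. By Lemma 5, the second alternative cannot hold for an entire class. Lemma 6 and its mirror image then give $q_i\to\infty$ for all $i$, so the flow fits the data. Lemmas 1 and 4 identify the limit, and (4) follows by homogeneity. $\square$

## 5 EXAMPLES

Although (1) is hard to decide in general, it is easy to verify for some natural families.

### 5.1 ORTHOGONAL SEPARABILITY, BIASES AND SIMILARITY RANKINGS

For orthogonally separable data, let $\mathbf w_\pm$ be the shortest vector with $\mathbf w_\pm^\top\mathbf x_i\ge1$ on $I_\pm$. This pair solves the relaxation of (3) without the $\rho$ terms. Each $\mathbf w_\pm$ lies in the cone of its class and is thus silent on the other class, so the pair also solves (3). In (6) we may take $\mathbf z_k=M\mathbf x_i-\mathbf x_k$ for any $i\in I_+$ and $M>0$. Hence any positive neuron active on a positive example is persistent, and $c\ge1/4$.

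More generally, suppose that each example, used as a neuron, ranks its own class first:
$$\mathbf x_i^\top\mathbf x_j>\rho(\mathbf x_i^\top\mathbf x_k)\qquad\text{whenever }y_i=y_j\ne y_k,\tag{7}$$
with both classes non-empty. Then (1) holds. To see this, write the residual as $\mathbf w=\mathbf x_i-\sum_l\beta_l\mathbf x_l$. If all $\beta_l$ vanish, (7) applies directly. If $\beta_k>0$, then $\mathbf w^\top\mathbf x_k=0$, and
$$\mathbf w^\top\mathbf x_j=\mathbf x_i^\top(\mathbf x_j-\mathbf x_k)+\sum_l\beta_l\,\mathbf x_l^\top(\mathbf x_k-\mathbf x_j)>0 .$$
Condition (7) allows arbitrarily small angles between the classes. It also survives appending a constant coordinate, so Theorem 2 covers networks with hidden-layer biases on all such data.

### 5.2 CONVEX CLASS SUPPORTS

Suppose that the classes are drawn from two closed convex cones. Then all finite samples are residually separable if and only if
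$$(\mathbf x^\top\mathbf x')\,\|\mathbf z\|^2>\rho(\mathbf x^\top\mathbf z)\,\rho(\mathbf x'^\top\mathbf z)\tag{8}$$
for all non-zero $\mathbf x,\mathbf x'$ in either cone and non-zero $\mathbf z$ in the other. Indeed, (8) restates (1) for $|S|\le1$. The residual on a larger set is either $\mathbf x$ itself or the residual on one vector, the projection of $\mathbf x$, which lies in the other cone.

For a failure, take the positive examples $(1,0,2)$ and $(-1,1,2)$, and the negative example $(0,0,1)$. The data are linearly separable and the positive examples form an acute angle. But the residual $(1,0,0)$ of the first has inner product $-1$ with the second, so (b)–(e) all fail.

## 6 RELATED WORK

The closest work is Phuong & Lampert (2021), which builds on the extremal sectors of Maennel et al. (2018). For orthogonally separable data, Lyu et al. (2021, Theorem H.2) show that all KKT points are globally optimal, and Wang & Pilanci (2022) prove optimality of the limit through convex duality. Min et al. (2024) quantify the alignment phase, and Min et al. (2025) treat several classes. Our Lemmas 3 and 4 extend the uniqueness and optimality statements from this line of work. We know of no earlier converse.

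Other analyses use different sufficient conditions. For leaky ReLU networks, Lyu et al. (2021) treat symmetric data, Frei et al. (2023) treat nearly orthogonal data, and Sarussi et al. (2021) assume that neurons come to agree during training. Wang & Ma (2023) study ReLU networks on two inputs at a small angle, with a fixed second layer, and find an initialisation-dependent limit. Their data satisfy (7), so Theorem 2 shows that the limiting function is unique when both layers are trained. Vardi et al. (2022) ask when KKT points are optimal and answer by architecture, whereas Theorem 1 answers in terms of the data.

We borrow several techniques. Conservation of balancedness is due to Du et al. (2018). The duality certificate in Lemma 4 is standard (Chizat & Bach, 2020; Wang & Pilanci, 2022). Lemma 6 adapts the comparison of loss decay with norm growth from Lyu & Li (2020), who assume that all examples are already classified correctly. Wang & Pilanci (2023) use Max-Cut to study the complexity of ReLU training, a different problem from the one in Theorem 3.

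## 7 CONCLUSION

For almost all linearly separable datasets, two-neuron collapse, global margin maximisation and uniqueness of extremal directions are the same property, once each is required on all subsamples. That property is residual separability. It also guarantees that wide, randomly initialised balanced networks fit the data with high probability.

Two questions remain open. One is whether a violated inequality produces extra neurons with high probability from small initialisation. The other is whether a similar criterion describes the datasets with at most $k$ canonical neurons.

## A BASIC LEMMAS

### A.1 LEMMAS ABOUT RESIDUALS

By the optimality conditions of non-negative least squares, $\mathbf w=\mathbf r(\mathbf x,S)$ if and only if there are $\beta_k\ge0$ with
$$\mathbf w=\mathbf x-\sum_{k\in S}\beta_k\mathbf x_k,\qquad \mathbf w^\top\mathbf x_k\le0,\qquad\beta_k\mathbf w^\top\mathbf x_k=0\qquad(k\in S).\tag{9}$$
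In particular, $\mathbf w^\top\mathbf x=\|\mathbf w\|^2$. The same conditions describe the projection onto $\{\mathbf w:\mathbf w^\top\mathbf x_k\le0,\ k\in S\}$. Hence $\mathbf r(\cdot,S)$ is positively homogeneous and $1$-Lipschitz.

**Lemma A.1.**

- *(i) We have $\mathbf r(\mathbf x,S)=\mathbf r(\mathbf x,T)$ for some $T\subseteq S$ whose examples are linearly independent and all have positive coefficients in (9).*
- *(ii) If $\mathbf r(\mathbf x,S)^\top\mathbf x'\le0$, then $\mathbf r(\mathbf x',T)^\top\mathbf x\le0$ for some $T\subseteq S$.*
- *(iii) Residually separable data are linearly separable.*

*Proof.* (i) Apply Carathéodory's theorem for cones to the terms with $\beta_k>0$. These examples are all orthogonal to $\mathbf w$, so (9) still holds.

(ii) Take $T$ from (i), and put $\mathbf w=\mathbf r(\mathbf x,T)$ and $\mathbf w'=\mathbf r(\mathbf x',T)$. Then
$$\mathbf w'^\top\mathbf x=\mathbf w'^\top\mathbf w+\sum_{k\in T}\beta_k\mathbf w'^\top\mathbf x_k\le\mathbf w'^\top\mathbf w=\mathbf x'^\top\mathbf w\le0.$$

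(iii) For $i\in I_+$ and $k\in I_-$, a multiple of $\mathbf r(\mathbf x_i,I_-)-\mathbf r(\mathbf x_k,I_+)$ is a separator. If a class is empty, omit its term. $\square$

### A.2 TRAINING DYNAMICS

Write $R=\max_i\|\mathbf x_i\|$, $\mu_i=-\ell'(q_i)=1-e^{-\ell(q_i)}\in(0,1)$ and $D=\|\dot{\boldsymbol\theta}\|^2$. The letter $C$ denotes positive constants independent of time.

**Lemma A.2.** *For almost all $t$, there are $\sigma_{ij}\in\partial\rho(\mathbf w_j^\top\mathbf x_i)$ such that*
$$\dot{\mathbf w}_j=a_j\mathbf g_j,\qquad\dot a_j=\mathbf w_j^\top\mathbf g_j,\qquad\mathbf g_j\triangleq\sum_i\mu_iy_i\sigma_{ij}\mathbf x_i .\tag{10}$$
*Moreover, almost everywhere,*
$$\tfrac{d}{dt}\rho(\mathbf w_j^\top\mathbf x_i)=\sigma_{ij}\dot{\mathbf w}_j^\top\mathbf x_i,\qquad \dot L=-D,\qquad \boldsymbol\theta^\top\dot{\boldsymbol\theta}=2\sum_i\mu_iq_i.$$
*A flow that starts balanced stays balanced, and the signs of its $a_j$ do not change.*

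*Proof.* Equation (10) follows from the sum and chain rules for Clarke subdifferentials. An absolutely continuous function has derivative zero almost everywhere on its zero set. Applied to $\mathbf w_j^\top\mathbf x_i$ and to $\rho(\mathbf w_j^\top\mathbf x_i)$, this gives the first identity. The other two follow by substitution.

By (10), $a_j^2-\|\mathbf w_j\|^2$ is constant. If it is zero, then $|\dot a_j|\le nR|a_j|$, so $a_j$ cannot reach zero in finite time. $\square$

**Lemma A.3.** *Consider a flow from a balanced initialisation on linearly separable data. Let $F=\{i:q_i\to\infty\}$ and $U=[n]\setminus F$, and put*
$$L_F=\sum_{i\in F}\ell(q_i),\qquad H=\sum_{i\in U}\sum_j|a_j|\rho(\mathbf w_j^\top\mathbf x_i),\qquad E(t)=\int_t^\infty D .$$
*Then $H\to0$, and*
$$H\le CD\ \text{ almost everywhere},\qquad L_F\le CE,\qquad|E-L_F|\le H.\tag{11}$$

*Proof.* By linear separability, there is $\gamma>0$ with $\|\sum_ic_iy_i\mathbf x_i\|\ge\gamma\sum_ic_i$ whenever all $c_i\ge0$. Hence
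$$\mu_i\sigma_{ij}\le\|\mathbf g_j\|/\gamma,\qquad\mu_i\sigma_{ij}|a_j|\le\|\dot{\mathbf w}_j\|/\gamma.\tag{12}$$
Put $h_{ij}=|a_j|\rho(\mathbf w_j^\top\mathbf x_i)$. Balancedness gives $h_{ij}\le R\sigma_{ij}^2a_j^2$ and $|\dot a_j|\le\|\dot{\mathbf w}_j\|$, and therefore $|\dot h_{ij}|\le2R\sigma_{ij}|a_j|\|\dot{\mathbf w}_j\|$. With (12), this yields
$$\mu_i^2\sum_jh_{ij}\le\frac R{\gamma^2}D,\qquad\mu_i\sum_j|\dot h_{ij}|\le\frac{2R}\gamma D.\tag{13}$$

Since $q_i=y_i\sum_j\operatorname{sign}(a_j)h_{ij}$, we obtain $|\frac d{dt}\ell(q_i)|\le2RD/\gamma$. As $\int_0^\infty D\le L(0)$, every individual loss $\ell(q_i)$ converges. Integrating from $t$ to $\infty$ and summing over $F$ gives $L_F\le CE$.

For $i\in U$, the limit of $\ell(q_i)$ is positive, so $\mu_i$ is bounded away from zero. By (13), $H\le CD$ and $|\dot H|\le CD$. Thus $H$ is integrable and has a limit, which must be zero.

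Finally, $\sum_{i\in U}|q_i|\le H$, so $L\to|U|\log2$ and
$$E=L_F+\sum_{i\in U}\big(\ell(q_i)-\ell(0)\big).$$
The last claim follows because $\ell$ is $1$-Lipschitz. $\square$

## B PROOFS OF MAIN RESULTS

**Proof of Lemma 2.** Write $\mathbf g(\mathbf c)=\sum_ic_iy_i\mathbf x_i$. For $T\subseteq I_-$, consider the pointed polyhedral cone
$$\mathcal C_T=\{\mathbf c\in\mathbb R_+^{I_+\cup T}:\ \mathbf g(\mathbf c)^\top\mathbf x_k\ge0\text{ for all }k\in T\}.$$
We show by induction on $|T|$ that $\mathbf g(\mathbf c)$ is a non-negative combination of residuals for every $\mathbf c\in\mathcal C_T$. For $T=\emptyset$, this holds because $\mathbf x_i=\mathbf r(\mathbf x_i,\emptyset)$.

For the inductive step, it suffices to treat $\mathbf c$ on an extreme ray. If $c_k=0$ for some $k\in T$, then $\mathbf c\in\mathcal C_{T\setminus\{k\}}$ and we are done. Suppose that $c_k>0$ for all $k\in T$. An extreme ray makes at least $|I_+|+|T|-1$ constraints tight. So at most one of the constraints $c_i\ge0$ $(i\in I_+)$ and $\mathbf g^\top\mathbf x_k\ge0$ $(k\in T)$ is slack.

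If $c_i=0$ for all $i\in I_+$, then $\|\mathbf g\|^2=-\sum_{k\in T}c_k\mathbf g^\top\mathbf x_k\le0$, so $\mathbf g=\mathbf 0$. Otherwise, exactly one $i\in I_+$ has $c_i>0$, and $\mathbf g^\top\mathbf x_k=0$ for all $k\in T$. By (9), $\mathbf g=c_i\,\mathbf r(\mathbf x_i,T)$. $\square$

**Proof of Lemma 3.** By Lemma 2, every critical vector with positive value has positive inner product with all positive examples. Let $\mathbf e$ be such a vector, with value $m$ and coefficients $\sigma_i$. Then $\sigma_i=1$ on $I_+$.

Any global maximiser $\mathbf e'$ is critical with value at least $m$, so it too is active on all of $I_+$. Using $\rho(u)\ge\sigma_ku$ for $k\in I_-$, we get
$$m\le G_{\boldsymbol\lambda}(\mathbf e')\le\sum_i\lambda_iy_i\sigma_i\,\mathbf e'^\top\mathbf x_i=m\,\mathbf e'^\top\mathbf e .$$
Hence $\mathbf e'=\mathbf e$. $\square$

**Proof of Lemma 4.** A KKT point exists: apply Lemma 1 to a network that computes a large multiple of a linear separator. Let $\boldsymbol\theta$ be any KKT point, with multipliers $\boldsymbol\lambda$. By (5), $|a_j|=\|\mathbf w_j\|$, and the direction of each non-zero neuron is critical for $G_{\boldsymbol\lambda}$ with value $\operatorname{sign}a_j$.

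Feasibility requires a neuron of the matching sign for each non-empty class. Lemma 3 and its mirror image therefore give $|G_{\boldsymbol\lambda}|\le1$ on the sphere, with the values $\pm1$ attained only at single points $\mathbf e_\pm$. (If a class is empty, $G_{\boldsymbol\lambda}$ never takes the corresponding sign, and the corresponding terms below are absent.)

For any feasible $\boldsymbol\theta'$ of any width,
$$\sum_i\lambda_i\le\sum_i\lambda_iy_if_{\boldsymbol\theta'}(\mathbf x_i)=\sum_ja_j'G_{\boldsymbol\lambda}(\mathbf w_j')\le\sum_j|a'_j|\|\mathbf w'_j\|\le\tfrac12\|\boldsymbol\theta'\|^2 .$$
Equality holds throughout for $\boldsymbol\theta'=\boldsymbol\theta$, so $\boldsymbol\theta$ is optimal over all widths.

Equality must then hold for every optimal $\boldsymbol\theta'$. Its positive and negative neurons thus point along $\mathbf e_+$ and $\mathbf e_-$, and
$$f_{\boldsymbol\theta'}(\mathbf x)=A_+\rho(\mathbf e_+^\top\mathbf x)-A_-\rho(\mathbf e_-^\top\mathbf x),\qquad A_++A_-=\tfrac12\|\boldsymbol\theta'\|^2=\sum_i\lambda_i.$$
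Fix $i$ with $\lambda_i>0$. Equality also gives $f_{\boldsymbol\theta'}(\mathbf x_i)=y_i$, so $\rho(\mathbf e_+^\top\mathbf x_i)+\rho(\mathbf e_-^\top\mathbf x_i)>0$. These two linear equations therefore determine $A_+$ and $A_-$.

A pair $(\mathbf u,\mathbf v)$ is feasible for (3) exactly when $\rho(\mathbf u^\top\mathbf x)-\rho(\mathbf v^\top\mathbf x)$ satisfies the constraints of (2). This function is computed by a width-two network with $\frac12\|\boldsymbol\theta'\|^2=\|\mathbf u\|+\|\mathbf v\|$. Hence $(A_+\mathbf e_+,A_-\mathbf e_-)$ is the unique solution of (3). $\square$

**Proof of Lemma 5.** *Vectors satisfying (6) exist.* Let $\mathcal P=\operatorname{cone}\{\mathbf x_i:i\in I_+\}$ and $\mathcal K=\operatorname{cone}\{y_i\mathbf x_i:i\in[n]\}$, and let $\mathcal K^*$ be the dual cone of $\mathcal K$. We need $-\mathbf x_k\in\mathcal K^*-\mathcal P$.

If this fails, Farkas' lemma provides $\mathbf g\in\mathcal K$ with $\mathbf g^\top\mathbf x_i\le0$ on $I_+$ and $\mathbf g^\top\mathbf x_k>0$. The mirror image of Lemma 2 applies to $-\mathbf g$ and gives $-\mathbf g^\top\mathbf x_k\ge0$, a contradiction.

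*Probability.* Fix such vectors $\mathbf z_k$ and one $i\in I_+$. The $\mathbf z_k$ are non-zero by linear separability, and they lie in $\mathcal K\cap\mathcal K^*$. So $\mathbf x_i$ and the $\mathbf z_k$ are at most $n$ vectors with pairwise non-negative inner products. By Slepian's inequality (Slepian, 1962), non-negatively correlated centred Gaussians are at least as likely to be all positive as independent ones. A uniform direction therefore has positive inner product with all these vectors with probability at least $2^{-n}$. The sign of $a_j$ costs a further factor $1/2$.

*Survival.* Drop the index $j$, and let $\mathbf z_k$ witness persistence at time $0$. By (6) and (10), $\mathbf w^\top\mathbf z_k$ is non-decreasing. Write $\mathbf z_k+\mathbf x_k=\sum_{i\in I_+}\pi_{ki}\mathbf x_i$ with $\pi_{ki}\ge0$, and choose $\pi>0$ with $\sum_i\pi_{ki}\le\pi$ for all $k$. Put
$$M(t)=\max_{i\in I_+}\mathbf w(t)^\top\mathbf x_i,\qquad\delta=\min\Big\{M(0),\ \min_k\mathbf w(0)^\top\mathbf z_k/\pi\Big\}>0 .$$
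Whenever $M(t)<\delta$, each $k\in I_-$ satisfies $\mathbf w^\top\mathbf x_k<\pi\delta-\mathbf w^\top\mathbf z_k\le0$. At almost all such times $\dot{\mathbf w}\in\mathcal P$. Since inner products within $I_+$ are positive, $M$ is non-decreasing on every interval on which $M<\delta$. Hence $M\ge\delta$ at all times, and $aM=\|\mathbf w\|M\ge\delta^2/R$. $\square$

**Proof of Lemma 6.** We use the notation of Lemma A.3. Suppose for contradiction that there are $i_0\in F\cap I_+$ and $i_1\in U\cap I_+$. By (11), $E>0$. Define
$$\Lambda=\log(1/E)-1,\qquad N=\|\boldsymbol\theta\|^2,\qquad Q=\sum_i\mu_iq_i .$$
Then $\Lambda\to\infty$, $\dot\Lambda=D/E$ and $\dot N=4Q$. All statements below concern (almost all) sufficiently large $t$.

*Step 1: the norm is at least of order $\Lambda$.* For $i\in F$, the identities $\mu_i=1-e^{-\ell(q_i)}$ and $q_i=-\log(e^{\ell(q_i)}-1)$ give
$$\mu_i\ge(1-L_F)\,\ell(q_i),\qquad q_i\ge\log(1/L_F)-L_F.\tag{14}$$
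Since $L_F\le CE$, we have $q_{i_0}\ge\Lambda/2$. Therefore
$$\Lambda\le2R\sum_{j:a_j>0}a_j^2\le RN,\tag{15}$$
and in particular $N\to\infty$.

*Step 2: comparing growth rates.* At times with $Q>0$, let $\varphi<\pi/2$ be the angle between $\boldsymbol\theta$ and $\dot{\boldsymbol\theta}$, so that $2Q=\sqrt{DN}\cos\varphi$. We claim that
$$\frac{\dot N}N\le\max\{\tfrac12,\cos^2\varphi\}\,\frac{\dot\Lambda}\Lambda.\tag{16}$$
Equivalently, $4QE\Lambda\le\max\{\frac12,\cos^2\varphi\}\,DN$.

If $H\le E^{3/2}$, then $L_F=E+O(E^{3/2})$ by (11). By (14),
$$Q\ge L_F(1-L_F)\big(\log(1/L_F)-L_F\big)-H\ge E\log(1/E)-O\big(E^{3/2}\log(1/E)\big)\ge E\Lambda .$$
Thus $4QE\Lambda\le4Q^2=DN\cos^2\varphi$.

If $H>E^{3/2}$, then $D\ge E^{3/2}/C$ by (11). Using $2Q\le\sqrt{DN}$ and $N\ge1$, we get
$$\frac{4QE\Lambda}{DN}\le\frac{2E\Lambda}{\sqrt{DN}}\le CE^{1/4}\Lambda\le\frac12 .$$
This proves (16).

At times with $Q\le0$, we have $\dot N\le0\le\dot\Lambda$. Together with (16), this shows that $\Lambda/N$ is eventually non-decreasing. By (15), there is then a constant $\eta>0$ such that at every large time some positive neuron satisfies $\|\mathbf w_j\|^2\ge\eta N$.

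*Step 3: the angle $\varphi$ stays away from zero.* Suppose not. Then there is a sequence of times tending to infinity, at which (10) holds and along which
$$\dot{\boldsymbol\theta}/\|\dot{\boldsymbol\theta}\|-\boldsymbol\theta/\|\boldsymbol\theta\|\to\mathbf 0.$$
Pass to a subsequence on which one fixed positive neuron $j$ has $\|\mathbf w_j\|^2\ge\eta N$. Looking at its coordinates, we find $\mathbf g_j/\|\mathbf g_j\|-\mathbf w_j/\|\mathbf w_j\|\to\mathbf 0$.

By (12), the coefficients $\mu_i\sigma_{ij}/\|\mathbf g_j\|$ are bounded. Along a further subsequence they converge to some $c_i\ge0$, and so
$$\mathbf w_j/\|\mathbf w_j\|\to\mathbf e\triangleq\sum_ic_iy_i\mathbf x_i,\qquad\|\mathbf e\|=1.$$
If $c_k>0$, then eventually $\sigma_{kj}>0$, whence $\mathbf e^\top\mathbf x_k\ge0$. Lemma 2 now gives $\mathbf e^\top\mathbf x_{i_1}>0$. But then
$$H\ge\|\mathbf w_j\|^2\rho(\mathbf w_j^\top\mathbf x_{i_1}/\|\mathbf w_j\|)\to\infty$$
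along the subsequence, contradicting $H\to0$.

*Step 4: conclusion.* By Steps 2 and 3, there is $\kappa\in(0,1)$ with $\dot N/N\le\kappa\dot\Lambda/\Lambda$ for almost all large $t$. Integrating gives $N\le C\Lambda^\kappa$. Since $\Lambda\to\infty$, this contradicts (15). $\square$

**Proof of Lemma 7.** Choose an inclusion-minimal subset of the examples in which some inner product in (1) is negative. After relabelling, it consists of two positive examples $\mathbf x_1,\mathbf x_2$ and a possibly empty set $S$ of negative examples, with
$$\mathbf w\triangleq\mathbf r(\mathbf x_1,S)=\mathbf x_1-\sum_{k\in S}\beta_k\mathbf x_k,\qquad\mathbf w^\top\mathbf x_2<0 .$$
By minimality and Lemma A.1(i), all $\beta_k$ are positive, and the $\mathbf x_k$ are linearly independent and orthogonal to $\mathbf w\neq\mathbf 0$. Hence $|S|\le d-1$.

*A certificate.* Define $\Phi(\mathbf u)=\rho(\mathbf u^\top\mathbf x_1)-\sum_{k\in S}\beta_k\rho(\mathbf u^\top\mathbf x_k)$. We claim that
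$$-\|\mathbf w\|\|\mathbf u\|\le\Phi(\mathbf u)\le\rho(\mathbf u^\top\mathbf w).\tag{17}$$
The upper bound follows from the subadditivity of $\rho$.

For the lower bound, let $\mathbf e$ minimise $\Phi$ on the sphere. We may assume that $\Phi(\mathbf e)<0$. Since $\mathbf e$ is critical, the mirror image of Lemma 2 applies to it on the dataset $\{1\}\cup S$. So $\mathbf e$ is a non-negative combination of residuals $\mathbf r(\mathbf x_l,T)$ with $l\in S$ and $T\subseteq\{1\}$. By minimality, these have non-negative inner products with all $\mathbf x_k$, $k\in S$. Therefore
$$\Phi(\mathbf e)\ge\mathbf e^\top\mathbf x_1-\sum_k\beta_k\mathbf e^\top\mathbf x_k=\mathbf e^\top\mathbf w\ge-\|\mathbf w\| .$$

*The subsample.* For small $\varepsilon>0$, keep $\mathbf x_1$, $\mathbf x_2/\varepsilon$ and $\mathbf x_k/\varepsilon$ for $k\in S$. The constraints of (2) become
$$f(\mathbf x_1)\ge1,\qquad f(\mathbf x_2)\ge\varepsilon,\qquad f(\mathbf x_k)\le-\varepsilon\quad(k\in S).$$

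(i) Such a network computes $f(\mathbf x)=\rho(\mathbf u^\top\mathbf x)-\sum_j\rho(\mathbf v_j^\top\mathbf x)$, with $\frac12\|\boldsymbol\theta\|^2\ge\|\mathbf u\|+\sum_j\|\mathbf v_j\|$. Feasibility forces $\|\mathbf u\|\ge1/\|\mathbf x_1\|$ and $\mathbf u^\top\mathbf x_2>0$.

Because $\mathbf w^\top\mathbf x_2<0$, there is $\kappa\in[0,1)$, independent of $\varepsilon$, such that $\mathbf u^\top\mathbf x_2\ge0$ implies $\mathbf u^\top\mathbf w\le\kappa\|\mathbf u\|\|\mathbf w\|$. By (17),
$$1\le f(\mathbf x_1)-\sum_k\beta_kf(\mathbf x_k)=\Phi(\mathbf u)-\sum_j\Phi(\mathbf v_j)\le\|\mathbf w\|\Big(\kappa\|\mathbf u\|+\sum_j\|\mathbf v_j\|\Big).$$
Hence $\frac12\|\boldsymbol\theta\|^2\ge B\triangleq1/\|\mathbf w\|+(1-\kappa)/\|\mathbf x_1\|$.

(ii) Let $\mathbf s$ satisfy $y_i\mathbf s^\top\mathbf x_i\ge1$ on the original data. The function
$$\rho(\mathbf w^\top\mathbf x)/\|\mathbf w\|^2+\varepsilon\rho(\mathbf s^\top\mathbf x)-\varepsilon\rho(-\mathbf s^\top\mathbf x)$$
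is feasible. Its balanced realisation has $\frac12\|\boldsymbol\theta\|^2=1/\|\mathbf w\|+2\varepsilon\|\mathbf s\|$, which is less than $B$ for small $\varepsilon$.

(iii) Take $\varepsilon$ so small that $\beta_k\le1/\varepsilon$ for all $k$. Unit vectors $\mathbf u$ near $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$ are silent on $\mathbf x_2$, so
$$2G(\mathbf u)\le\Phi(\mathbf u)\le\|\mathbf w\|=2G(\hat{\mathbf w}).$$
Thus $\hat{\mathbf w}$ is a local maximiser with positive value. On the other hand, $2G(\mathbf s/\|\mathbf s\|)\ge1/(\varepsilon\|\mathbf s\|)>\|\mathbf w\|$ for small $\varepsilon$, so the global maximum is attained elsewhere. $\square$

## C RECOGNISING RESIDUAL SEPARABILITY

**Proof of Theorem 3.** By Lemma A.1(i), a violation of (1) is certified by $i$, $j$ and a linearly independent set $T$, and it is checked by solving one linear system. So the problem is in coNP.

For hardness we reduce from Max-Cut: given a graph with vertex set $V$ and $m\ge1$ edges, and an integer $K\ge1$, decide whether some cut has at least $K$ edges. This problem is NP-complete (Garey et al., 1976).

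*Encoding cuts as residuals.* Let $A$ be the set of the $2m$ oriented edges, and let $\varepsilon=1/(10m^2)$. Take orthonormal vectors $\mathbf e_k$ for $k\in V\cup A$, and four more, $\mathbf e_*,\mathbf e_0,\mathbf e_1,\mathbf e_2$. For $u\in V$ and $\alpha=(u,v)\in A$, put
$$\mathbf z_u=\mathbf e_u,\qquad\mathbf z_\alpha=\mathbf e_\alpha+\varepsilon(\mathbf e_u-\mathbf e_v),$$
and define
$$\mathbf b=\mathbf e_*+\sum_{u\in V}\mathbf e_u,\qquad\mathbf b'=(K-\tfrac12)\mathbf e_*+\frac1\varepsilon\sum_{\alpha\in A}\mathbf e_\alpha .$$

For $S\subseteq V\cup A$, let $\mathbf w^S$ be the projection of $\mathbf b$ onto $\{\mathbf w:\mathbf w^\top\mathbf z_k\le0,\ k\in S\}$, and let $\boldsymbol\omega\in\mathbb R^V$ be its vertex part. Its coordinate at $*$ is $1$. Its coordinate at $\alpha=(u,v)$ is $-\varepsilon\rho(\omega_u-\omega_v)$ if $\alpha\in S$, and $0$ otherwise. Consequently, $\boldsymbol\omega$ minimises
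$$\sum_{u\in V}(\omega_u-1)^2+\varepsilon^2\sum_{(u,v)\in S\cap A}\rho(\omega_u-\omega_v)^2\quad\text{subject to }\omega_u\le0\text{ for }u\in S\cap V.$$

Let $\boldsymbol\chi$ be the indicator vector of $V\setminus S$. The objective at $\boldsymbol\chi$ is at most $|S\cap V|+\varepsilon^2m$. The objective at $\boldsymbol\omega$ is at least $|S\cap V|+\|\boldsymbol\omega-\boldsymbol\chi\|^2$. Hence $\|\boldsymbol\omega-\boldsymbol\chi\|\le\varepsilon\sqrt m$. Writing $\operatorname{cut}(S)=|\{(u,v)\in S\cap A:u\notin S,\ v\in S\}|$, we obtain
$$\big|\mathbf b'^\top\mathbf w^S-\big(K-\tfrac12-\operatorname{cut}(S)\big)\big|\le4\varepsilon m^{3/2}<\tfrac12.\tag{18}$$
So $\mathbf b'^\top\mathbf w^S$ is negative if $\operatorname{cut}(S)\ge K$, and positive otherwise. The maximum of $\operatorname{cut}(S)$ over $S$ is the size of a maximum cut.

*The dataset.* Let $\Delta=|V|+2m+1$, and let $B\ge\max\{\|\mathbf b\|,\|\mathbf b'\|\}$ be an integer of polynomial bit length. Put $M=4\Delta B$ and $M'=13(M+B)$. The negative examples are $\mathbf e_0$ and $\mathbf e_0+\mathbf z_k$ for $k\in V\cup A$. The positive examples are
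$$\mathbf x_1=M\mathbf e_0+\mathbf b+M'\mathbf e_1,\qquad\mathbf x_2=M\mathbf e_0+\mathbf b'+M'\mathbf e_2 .$$
These inputs are linearly independent, so the data are linearly separable and (1) holds for $i=j$. Put $\mathbf 1=\sum_{k\in V\cup A}\mathbf e_k$, and note that $\mathbf 1^\top\mathbf z_k=1$ for all $k$.

*Residuals of negative examples.* The negative examples have squared norms at most $3$ and pairwise inner products at least $1/2$. If $\beta_1\mathbf x_1+\beta_2\mathbf x_2$ is the projection of one of them onto the cone of some positive examples, then $M'\beta_1,M'\beta_2\le\sqrt3$. The inner product of this projection with any negative example is therefore at most $6(M+B)/M'<1/2$. So (1) holds within the negative class.

*Residuals of positive examples.* By Lemma A.1(ii), it suffices to test residuals of $\mathbf x_1$ against $\mathbf x_2$. Consider regressing on the examples $\mathbf e_0+\mathbf z_k$, $k\in S$, with or without $\mathbf e_0$.

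Suppose first that $\mathbf e_0$ is not used, and let $\mathbf r$ be the residual of $\mathbf e_0$ on these examples. The unit vector $(\mathbf e_0-\mathbf 1)/\sqrt\Delta$ is orthogonal to all of them, so $\mathbf r^\top\mathbf e_0=\|\mathbf r\|^2\in[1/\Delta,1]$. By homogeneity and the Lipschitz property, the residual of $\mathbf x_1$ is $M\mathbf r+\boldsymbol\delta+M'\mathbf e_1$, where $\|\boldsymbol\delta\|\le B$ and $\mathbf r,\boldsymbol\delta\perp\mathbf e_2$. Its inner product with $\mathbf x_2$ is at least $M^2/\Delta-2MB-B^2>0$.

Now suppose that $\mathbf e_0$ is used. Write $\mathbf b-\mathbf w^S=\sum_{k\in S}\beta_k\mathbf z_k$ as in (9). Then $\sum_k\beta_k=\mathbf 1^\top(\mathbf b-\mathbf w^S)\le\sqrt\Delta\,B\le M$, and
$$\mathbf w^S+M'\mathbf e_1=\mathbf x_1-\Big(M-\sum_k\beta_k\Big)\mathbf e_0-\sum_k\beta_k(\mathbf e_0+\mathbf z_k)$$
satisfies (9). This vector is therefore the residual of $\mathbf x_1$, and its inner product with $\mathbf x_2$ is $\mathbf b'^\top\mathbf w^S$.

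By (18), the dataset is residually separable exactly when the graph has no cut with at least $K$ edges. This proves coNP-hardness.

Finally, take a graph that has such a cut. Some inner product in (1) is then negative, so (b)–(e) fail by Theorem 1. Every violation of (1) uses both positive examples and at least $K$ examples indexed by $A$. Hence all subsets of at most $K$ examples are residually separable. $\square$
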